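# Bounded exploration with curved thresholds: the minimax regret of strategic apple tasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In strategic apple tasting, a decision maker screens agents who can misreport their $d$ features within a budget, and observes an outcome only for those it accepts. The best published regret bound for adversarial agents is $\tilde O(T^{(d+1)/(d+2)})$, and it was left open whether nonlinear rules can improve the dependence on $d$. We show that the minimax regret is $\min\{\sqrt{dT},T^{3/4}\}$ up to a factor $O(\log^2T)$, which is the rate for truthful agents. Our polynomial-time algorithm uses *bounded exploration* around a *curved* threshold, shaped so that a least-effort manipulation preserves everything about an agent except $O(\log T)$ scalars. Using these manipulated reports is necessary: for large $T$, every algorithm that discards them has regret $\Omega(d\sqrt T)$. For $T\ge d^3$, we also attain $\tilde O(\sqrt{dT})$ without knowing the budget.

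## 1 Introduction

A lender learns whether an applicant repays only by granting the loan. Applicants who know the lender's rule can also adjust their files to pass it. The two effects compound. Rejected applicants have accurate files but no outcome, while accepted applicants have an outcome but possibly a distorted file.

Harris, Podimata and Wu (2023) formalized this problem as *strategic apple tasting*. Rewards are linear in the true features, agents can move a distance $\delta$, and regret is measured against the best rule for truthful agents. For i.i.d. agents with a density bounded below, they obtain regret $\tilde O(\min\{d^{5/2}(1-\delta)^{-d/2}\sqrt T,\ dT^{2/3}\})$. For an oblivious adversary they obtain $\tilde O(T^{(d+1)/(d+2)})$ in exponential time. Their Section 3.1 leaves open whether nonlinear policies give better rates in $d$, and notes that an agent's response to such a policy is a nonconvex problem. We determine the optimal rate.

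Our starting point is the bounded exploration of Yang, Liu and Naghizadeh (2025), proposed for censored feedback with truthful agents. They admit some agents below the current threshold, and limit both the *depth* and the *frequency* of these admissions. We give this idea a second use. A random depth changes who is accepted but does not change anyone's true features. It is therefore an instrument for the rewards of agents near the threshold, even though these agents cannot be recognized from their reports.

The difficulty is the dimension. The right depth depends on an agent's features, and varying it in $d$ directions inflates the variance of the resulting estimate by a factor of $d$. We avoid this by making the threshold rotationally symmetric within each of $O(\log T)$ subspaces. An agent who manipulates with least effort keeps their *direction* within each subspace. The report reveals those directions, and the instrument has only $O(\log T)$ scalars left to handle.

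Our contributions are the following.

1. *The minimax rate.* The `curved exploration` algorithm has expected regret $O(\min\{\sqrt{dT},T^{3/4}\}\log^2T)$ against adaptive adversaries (Theorem 2). This matches the lower bound for truthful agents up to the logarithms (Theorem 1(a)). The agents' best responses to its policies have a closed form (Proposition 1).

2. *The value of manipulated reports.* An algorithm that uses all rewards and all unmanipulated reports, but discards the manipulated reports, has regret $\Omega(d\sqrt T)$ for $T\ge d^4/\delta^2$, whatever policies it deploys (Theorem 1(b)).

3. *An unknown budget.* One additional update gives regret $\tilde O(\sqrt{dT}+d^2)$ without knowledge of $\delta$ (Theorem 3).

Section 1.1 gives an example, and Section 2 discusses earlier work. Sections 3 and 4 present the model and the algorithm, which Section 5 analyzes. Section 6 treats unknown budgets, and Section 7 discusses limitations. Complete proofs are in the appendix.

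### 1.1 Illustrative example: loan applicants who polish their files

Suppose a file has three entries, and a lender believes that applicants with $x_1\ge0$ are profitable. Anticipating manipulation, it requires a reported $x_1'\ge\delta$. Everyone with $0\le x_1\le\delta$ now reports $x_1'=\delta$. Losses on marginal applicants are then hidden by gains on stronger applicants with identical reports. Accepting everyone would remove the incentive to manipulate, but would also fund the worst applicants.

Suppose the lender is mainly unsure about the effects of $x_2$ and $x_3$. It can aim to reject only the cone
$$x_1+\beta\sqrt{x_2^2+x_3^2}<0,$$
by requiring reports to be at distance at least $\delta$ from it. This lowers the bar most for the applicants it knows least about. The cheapest way to comply is to move straight away from the cone, which leaves the angle of $(x_2,x_3)$ unchanged for every $\beta\ge0$. By randomizing $\beta$, the lender measures the profit on marginal applicants separately for each angle. This remains true when $(x_2,x_3)$ is replaced by a vector of any dimension, and there is still only one number to randomize.

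## 2 Related work

The closest work is Harris, Podimata and Wu (2023), which combines apple tasting (Helmbold et al. 2000) with strategic classification (Hardt et al. 2016). We use their model, and we also offset manipulation by a margin of $\delta$. Their regression algorithms learn from unmanipulated reports, and their adversarial algorithm runs a variant of Exp3 over a grid of linear policies. We instead deploy nonlinear policies and learn from the manipulated reports.

Yang, Liu and Naghizadeh (2022, 2025) introduced bounded exploration to correct a biased estimate of a feature distribution. We take from them the principle of exploring near the threshold, with a depth set by the current estimates and a separately controlled frequency. Their update needs the true features of admitted agents, which are unavailable here, so our estimator is different.

Other work on online strategic learning uses different feedback or incentives. The strategic perceptron (Ahmadi et al. 2021) also exploits the part of a report that manipulation leaves intact, and handles unknown costs, but it assumes separable data and observed labels. Ahmadi et al. (2024) and Hutton et al. (2026) study manipulation graphs with observed labels. In Kleine Buening et al. (2024), the same strategic arms compete in every round. Harris et al. (2022) use published rules as instruments for causal estimation, whereas we design the instrument to minimize regret.

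Several of our tools come from the bandit literature. For truthful agents, the rates $T^{3/4}$ and $\sqrt{dT}$ are classical (Abe and Long 1999; Chu et al. 2011; Foster and Rakhlin 2020), and Theorem 1(a) is the standard lower bound. Our heavy-tailed exploration depth resembles the inverse-gap weighting of Abe and Long. We also use a Gaussian perturbation as in Thompson sampling (Agrawal and Goyal 2013), and the online Newton step (Hazan et al. 2007) with derivatives estimated by randomization (Flaxman et al. 2005; Fokkema et al. 2024). The new ingredient is a policy whose symmetry removes $d$ from the variance of that estimate.

## 3 Model and Preliminaries

A decision maker faces $T\ge2$ agents. Agent $t$ has a context $x_t\in\mathbb R^d$ with Euclidean norm $|x_t|\le1$. The expected gain from accepting rather than rejecting this agent is
$$v_t=\langle\theta^*,x_t\rangle-r_0,$$
where $\theta^*$ is unknown, $|\theta^*|\le1$, and $r_0\in[-1,1]$ is the known reward for a rejection.

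**Manipulation and feedback.** In round $t$ the decision maker publishes a closed acceptance set $\mathcal A_t\subseteq\mathbb R^d$. Agents have a budget $\delta\in(0,1]$, which is known until Section 6.

- If $\operatorname{dist}(x_t,\mathcal A_t)\le\delta$, the agent reports a nearest point $x_t'\in\mathcal A_t$ and is accepted ($a_t=1$).
- Otherwise the agent reports $x_t'=x_t$ and is rejected ($a_t=0$).

This is the lazy best response of Harris, Podimata and Wu, with reports ranging over $\mathbb R^d$. The decision maker observes $x_t'$, and observes $y_t=v_t+\varepsilon_t$ only if $a_t=1$.

**Assumption 1.** The context $x_t$ may depend on everything before round $t$, but not on the decision maker's random draws in round $t$. Given the past, $x_t$, those draws and $x_t'$, the noise $\varepsilon_t$ has mean zero and variance at most one.

This covers i.i.d. agents and oblivious adversaries. The agent sees the realized set $\mathcal A_t$ before responding.

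**Strategic regret.** We compare with the optimal decisions on the true contexts:
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\max\{v_t,0\}-a_tv_t\big).$$

**Notation.** Let $n=\min\{d,\lfloor\sqrt T\rfloor\}$, so that $\sqrt{nT}$ has order $\min\{\sqrt{dT},T^{3/4}\}$. We write $\|x\|_B^2=x^\top Bx$, and $C$ denotes an absolute constant that may change from line to line. The operator $\mathbb E_t$ conditions on the past and on $x_t$. We drop the index $t$ within a round.

## 4 `Curved Exploration` Algorithm

Set
$$\ell=1+\lceil\log_4T\rceil,\qquad K=3\ell,\qquad\gamma=(24K)^{-1/2},\qquad c_0=1/96.$$
The algorithm maintains an estimate $\mu$ in the unit ball and a matrix $\Lambda\succeq I$. Let $\Sigma$ be obtained by rounding each eigenvalue of $\Lambda^{-1}$ up to the nearest of $1,4^{-1},\dots,4^{1-\ell}$. Then
$$\Lambda^{-1}\preceq\Sigma\preceq4\Lambda^{-1}+I/T,\qquad I/(4T)\preceq\Sigma\preceq I.\tag{1}$$
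Define the predicted gain, its uncertainty, and the larger of their magnitudes:
$$u(x)=\langle\mu,x\rangle-r_0,\qquad\sigma(x)=\|x\|_\Sigma,\qquad m(x)=\max\{\sigma(x),|u(x)|\}.$$

We first split a context into $K$ coefficients and $K$ directions.

**Definition 1 (Coefficients and directions).** Fix $\mu$, $\Sigma$ and a vector $\xi$. For $0\le j<\ell$, let $V_j$ be the possibly trivial eigenspace of $\Sigma$ for $4^{-j}$. Let $f_{j,1},f_{j,2}$ be an orthonormal basis, padded with zero vectors, for the span of the projections of $\mu$ and $\xi$ onto $V_j$. Let $Q_j$ project onto the orthogonal complement of this span in $V_j$. Each $j$ contributes three pairs $(\phi_k(x),q_k(x))$:
$$\big(2^{-j}\langle f_{j,1},x\rangle,\ f_{j,1}\big),\qquad\big(2^{-j}\langle f_{j,2},x\rangle,\ f_{j,2}\big),\qquad\Big(2^{-j}|Q_jx|,\ \frac{Q_jx}{|Q_jx|}\Big),$$
where $0/0=0$.

The directions $q_k(x)$ are mutually orthogonal, have norm zero or one, and satisfy
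$$\sum_{k=1}^K\phi_k(x)q_k(x)=\Sigma^{1/2}x,\qquad|\phi(x)|=\sigma(x).\tag{2}$$

**Definition 2 (Curved threshold).** Given a cap $H\in[1,4\sqrt T]$, draw independently:

- $\xi\sim N(0,\Sigma)$ and $\zeta\sim\mathrm{Unif}[-3,3]$;
- $z_1,\dots,z_K$, each with density $z^2e^{-z}/2$ on $(0,\infty)$;
- a depth $S\in[1,H]$ with $\mathbb P(S\ge s)=s^{-2}$ for $1\le s\le H$.

Set
$$g(x)=u(x)+S\,W(x),\qquad W(x)=\zeta\langle\xi,x\rangle+\gamma\langle z,\phi(x)\rangle,\qquad R=\{x:g(x)<0\}.$$

We aim to reject exactly the contexts in $R$. The bar at $x$ moves by about $S\sigma(x)$, so exploration is shallow where the estimate is reliable, and depth $s$ is used with frequency $s^{-2}$. The norms $|Q_jx|$ enter with positive weights, which keeps $g$ convex. They can only lower the bar. The tilt $\zeta\langle\xi,x\rangle$ ensures that it is sometimes raised.

**Algorithm 1 (`Curved exploration`).** The inputs are $H$ and a step size $\eta\le\sqrt{n/T}$. Start from $\mu_1=0$ and $\Lambda_1=nI$. Round $t$ has three stages.

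**Stage 0: Draw the threshold.** Form $\Sigma$, $g$ and $R$ from $\mu_t$ and $\Lambda_t$.

**Stage I: Screen the agent.** Publish $\mathcal A_t=\{x':\operatorname{dist}(x',R)\ge\delta\}$, where $\operatorname{dist}(x',\emptyset)=\infty$. Observe the report $x'$. Let $\tilde y=y_t$ if the agent is accepted, and $\tilde y=u(x')$ otherwise.

**Stage II: Update the estimates.** Compute
$$\hat G=-\frac{S\tilde y}{\gamma}\,\Sigma^{-1/2}\sum_{k=1}^K\Big(1-\frac2{z_k}\Big)q_k(x').$$
Let $h=m(x')/\sigma(x')^2$ if $x'\ne0$, $g(x')<0$ and $|u(x')|\le S\sigma(x')$. Otherwise let $h=0$. Set
$$\Lambda_{t+1}=\Lambda_t+c_0\eta h\,x'x'^\top,\qquad\mu_{t+1}=\arg\min_{|\mu|\le1}\big\|\mu-\mu_t+\eta\Lambda_{t+1}^{-1}\hat G\big\|_{\Lambda_{t+1}}.$$

A round requires an eigendecomposition, a projection onto the unit ball, and a distance to $R$, which Proposition 1 gives explicitly. It therefore takes time polynomial in $d$ and $\log T$.

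## 5 Theoretical Analysis of the `Curved Exploration` Algorithm

We first establish two benchmarks (Theorem 1). We then show what a manipulated report reveals (Proposition 1), derive the moments of the update (Proposition 2), and bound the regret (Theorem 2).

### 5.1 Two benchmarks

The first benchmark is an algorithm that is told every true context after the round. The second is an algorithm that *discards manipulated reports*: it observes all decisions, all rewards of accepted agents, and $x_t'$ whenever $x_t'=x_t$, but it sees only a blank symbol when $x_t'\ne x_t$. This class includes regression on clean data, explore-then-commit, and any bandit method that treats policies as arms.

**Theorem 1.** For every $\delta\in(0,1]$, the following hold already for i.i.d. contexts and $N(0,1)$ noise.

**(a)** Every algorithm has $\mathbb E\,\mathrm{Reg}_T\ge\sqrt{nT}/16$ on some instance, even if it is told the true contexts.

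**(b)** If $d\ge2$ and $T\ge d^4/\delta^2$, every algorithm that discards manipulated reports has $\mathbb E\,\mathrm{Reg}_T\ge(d-1)\sqrt T/64$ on some instance.

The proof is in Appendix A. In part (b), each type of agent has an unprofitable twin nearby. Accepting a type without making it move also admits its twin. Making the types move pools their rewards under the blank symbol.

### 5.2 Learning from manipulated reports

By Definition 1, the function $g$ has the form
$$g(x)=\langle w,x\rangle-r_0+\sum_j\beta_j|Q_jx|,\qquad\beta_j\ge0,\quad Q_jw=0\ \text{ for all }j,\tag{3}$$
where the $Q_j$ project onto mutually orthogonal subspaces. With Section 6 in mind, we allow a margin larger than the budget.

**Proposition 1.** Let the acceptance set be $\{x':\operatorname{dist}(x',R)\ge\delta'\}$ with $\delta'\ge\delta$. Consider an agent $x$ with $g(x)\ne0$, and let $\rho=\operatorname{dist}(x,R)$.

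**(a)** The agent is accepted if and only if $g(x)>0$ and $\rho\ge\delta'-\delta$.

**(b)** The report is unique, and $q_k(x')=q_k(x)$ for every $k$.

**(c)** If $g(x)>0$ and $R\ne\emptyset$, the nearest point of $\overline R$ is
$$\bar x=x-\lambda w-\sum_j\min\{\lambda\beta_j,|Q_jx|\}\frac{Q_jx}{|Q_jx|},$$
where $\lambda>0$ solves the piecewise linear equation $g(\bar x)=0$. An agent who moves reports $x'=\bar x+(\delta'/\rho)(x-\bar x)$.

The proof is in Appendix B. Part (b) is the central fact. The report depends on $z$, but the directions read from it do not, so $z$ remains a valid instrument.

From now on, $u,\sigma,m,\phi$ and $W$ are evaluated at the true context $x=x_t$. Let
$$\Delta=u-v_t=\langle\mu_t-\theta^*,x\rangle,\qquad\chi=\mathbb 1\{x\ne0,\ m\le H\sigma\}.$$
Thus $\Delta$ is the prediction error, and $\chi$ indicates that the agent is within the maximal depth. When $x=0$, ratios with denominator $m$ are read as zero.

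**Proposition 2.** In every round there is a number $\kappa\ge c_0\chi/m$ such that
$$\mathbb E_t\hat G=\kappa\Delta x.$$
Moreover,
$$\frac{\chi}{48m}\le\mathbb E_th\le\frac\chi m,\qquad\mathbb E_t\|\hat G\|_\Sigma^2\le C\ell^3.$$

The proof is in Appendix C. Hence $\hat G$ is an unbiased gradient of a weighted squared error at the *true* context, and its second moment does not depend on $d$.

### 5.3 Regret bound analysis

**Theorem 2.** Under Assumption 1, `curved exploration` with $H=4\sqrt T$ and $\eta=\ell^{-1}\sqrt{n/T}$ satisfies
$$\mathbb E\,\mathrm{Reg}_T\le C\min\{\sqrt{dT},T^{3/4}\}\log^2T.$$

***Proof sketch.*** The regret of a round is at most a constant times $(\sigma^2+\chi\Delta^2)/m$. The first term pays for exploration, and the second for a wrong prediction. By Proposition 2, the algorithm learns with the same weight $1/m$. The growth of $\log\det\Lambda_t$ bounds the sum of the first terms by $O(d\ell/\eta)$, and the initialization of $\Lambda$ handles $d>\sqrt T$. The potential $\|\mu_t-\theta^*\|^2_{\Lambda_t}$ bounds the sum of the second terms by $O(n/\eta+\eta\ell^3T)$. Appendix D gives the full proof. $\square$

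Together, Theorems 1(a) and 2 determine the minimax regret for all $d$, $T$ and $\delta$, up to a factor $O(\log^2T)$.

**Remark 1.** Two variants in Harris, Podimata and Wu (2023) are also covered. First, agents may overshoot along their least-effort direction, since Appendix B proves invariance along the whole ray. Second, consider bandit feedback with nonzero contexts. Let both decisions earn an additional unknown amount $b_t\in[-1,1]$, fixed together with $x_t$, and let $\tilde y$ be the observed reward plus $(1-a_t)u(x')$. In Appendix C, $b_t$ then multiplies a mean-zero variable, and only the constants change. A similar cancellation underlies semiparametric bandits (Krishnamurthy et al. 2018).

## 6 Unknown Budget: Introduction of an Adaptive Margin

Suppose we know only that $\delta\le1$. A margin that is too large rejects some agents outside $R$. These agents report truthfully, and each of them shows that the margin can be reduced by their distance to $R$. We therefore start from $\delta_1=1$, use $\delta_t$ in place of $\delta$ in Stage I, and update
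$$\delta_{t+1}=\begin{cases}\delta_t-\operatorname{dist}(x_t',R_t)&\text{if }a_t=0,\\ \delta_t&\text{if }a_t=1.\end{cases}\tag{4}$$

**Theorem 3.** Let Assumption 1 hold and let $T\ge d^3$. Take $H=(dT)^{1/4}$ and $\eta=c\,\ell^{-4}\sqrt{d/T}$, where $c>0$ is a sufficiently small absolute constant. With the update (4), for every $\delta\in(0,1]$,
$$\mathbb E\,\mathrm{Reg}_T\le C\sqrt{dT}\log^5T.$$

For $T<d^3$ we can run the algorithm tuned to horizon $d^3$. The regret is thus $\tilde O(\sqrt{dT}+d^2)$ for all $T$.

The proof is in Appendix E. The margin need not converge to $\delta$, and the unintended rejections bias $\hat G$. However, the threshold is random, so these rejections cannot be likely unless they also reduce the margin appreciably. The potential $(1+\delta_t)\|\mu_t-\theta^*\|^2_{\Lambda_t}$ charges the bias to that reduction.

## 7 Conclusion, Limitations, and Future Work

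With bounded exploration around a curved threshold, least-effort manipulation costs only logarithmic factors in regret. Discarding the manipulated reports costs a further factor of order $\sqrt d$, up to logarithms.

**Linear policies.** Our upper bounds use nonlinear acceptance sets. We do not know whether halfspaces alone can attain $\tilde O(\sqrt{dT})$.

**The response model.** We rely on Euclidean costs, a common budget, least-effort responses, and reports that may leave the unit ball. Norms without rotational symmetry would need a different construction.

**Sharper guarantees.** Our bounds hold in expectation. High-probability bounds, the exact logarithmic factors, and the need for the $d^2$ term with an unknown budget remain open.

**Potential social impacts.** A margin forces some qualified agents to spend effort on manipulation, and randomization treats identical agents differently across rounds. Strategic regret accounts for neither cost.

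## References

Abe, N., and Long, P. (1999). Associative reinforcement learning using linear probabilistic concepts. *ICML*.

Agrawal, S., and Goyal, N. (2013). Thompson sampling for contextual bandits with linear payoffs. *ICML*.

Ahmadi, S., Beyhaghi, H., Blum, A., and Naggita, K. (2021). The strategic perceptron. *EC*.

Ahmadi, S., Yang, K., and Zhang, H. (2024). Strategic Littlestone dimension: improved bounds on online strategic classification. arXiv:2407.11619.

Chu, W., Li, L., Reyzin, L., and Schapire, R. (2011). Contextual bandits with linear payoff functions. *AISTATS*.

Flaxman, A., Kalai, A., and McMahan, H. B. (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*.

Fokkema, H., van der Hoeven, D., Lattimore, T., and Mayo, J. (2024). Online Newton method for bandit convex optimisation. *COLT*.

Foster, D., and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. *ICML*.

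Hardt, M., Megiddo, N., Papadimitriou, C., and Wootters, M. (2016). Strategic classification. *ITCS*.

Harris, K., Ngo, D., Stapleton, L., Heidari, H., and Wu, Z. S. (2022). Strategic instrumental variable regression. *ICML*.

Harris, K., Podimata, C., and Wu, Z. S. (2023). Strategic apple tasting. *NeurIPS*. arXiv:2306.06250.

Hazan, E., Agarwal, A., and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69.

Helmbold, D., Littlestone, N., and Long, P. (2000). Apple tasting. *Information and Computation* 161.

Hutton, C., Melrod, A., and Shao, H. (2026). On randomized algorithms in online strategic classification. arXiv:2602.06257.

Kleine Buening, T., Saha, A., Dimitrakakis, C., and Xu, H. (2024). Strategic linear contextual bandits. arXiv:2406.00551.

Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. (2018). Semiparametric contextual bandits. *ICML*.

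Yang, Y., Liu, Y., and Naghizadeh, P. (2022). Adaptive data debiasing through bounded exploration. *NeurIPS*.

Yang, Y., Liu, Y., and Naghizadeh, P. (2025). Adaptive bounded exploration and intermediate actions for data debiasing. arXiv:2504.08151.

# Appendix

## A Proof of Theorem 1

Take $r_0=0$, and let agents break ties by a fixed rule. Each construction is indexed by a uniformly random $s\in\{\pm1\}^p$. It has $p$ types of agent, of equal probability and total probability $\pi$, and type $i$ has gain $\alpha s_i$.

Let $P_s$ be the law of the algorithm's policies and observations. Let $s^i$ be $s$ with coordinate $i$ flipped, and let $\overline{\mathrm{KL}}$ be the average of $\mathrm{KL}(P_s\|P_{s^i})$ over $s$ and $i$. The set $\mathcal A_t$ determines whether type $i$ would be accepted. The probabilities that this decision is wrong under $s$ and under $s^i$ sum to at least $1-\mathrm{TV}(P_s,P_{s^i})$. By Pinsker's and Jensen's inequalities, the expected regret averaged over $s$ satisfies
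$$\overline{\mathrm{Reg}}\ge\frac{\pi\alpha T}2\Big(1-\sqrt{\overline{\mathrm{KL}}/2}\Big).\tag{5}$$

**Part (a).** Let $p=n$, let contexts be uniform on $e_1,\dots,e_n$, and set $\theta^*=\alpha\sum_is_ie_i$ with $\alpha=\frac14\sqrt{n/T}$. Then $|\theta^*|\le1$ because $n^2\le T$. Even if all contexts and rewards are revealed, $\overline{\mathrm{KL}}\le2\alpha^2T/n=1/8$. By (5), $\overline{\mathrm{Reg}}\ge3\alpha T/8\ge\sqrt{nT}/16$.

**Part (b).** Let $p=d-1$ and $\alpha=p/(8\sqrt T)\le\delta/(8d)$. Type $i$ has context $e_i/2$, and its twin has context $(e_i-\delta e_d)/2$. Each of these $2p$ contexts has probability $1/(2p)$, so $\pi=1/2$. Set
$$\theta^*=2\alpha\sum_{i\le p}s_ie_i+e_d/2.$$
Then $|\theta^*|\le1$, and twin $i$ has gain $\alpha s_i-\delta/4\le-\delta/8$.

Given $\mathcal A_t$, let $J_t$ be the set of $i$ whose twin would be accepted. Accepting twins is costly:
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{\delta}{16p}\,\mathbb E\sum_t|J_t|.\tag{6}$$
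Let $U_t$ be the set of $i\notin J_t$ for which type $i$ would be accepted. These types must move, since $e_i/2\in\mathcal A_t$ would put $\mathcal A_t$ within reach of twin $i$.

Enlarge the observation by revealing the true context unless the agent is of a type in $U_t$. The actual observation is a function of the enlarged one. We bound the one-round divergence caused by flipping $s_i$.

*Case 1: $i\in J_t$.* The divergence is at most $2\alpha^2/p$.

*Case 2: $i\in U_t$.* With probability $|U_t|/(2p)$, the reward is drawn from an equal mixture of $|U_t|$ Gaussians, one of which is changed. Let $\varphi_\pm$ be the densities of $N(\pm\alpha,1)$. Bounding KL by $\chi^2$, the divergence between the mixtures is at most
$$\frac1{|U_t|^2}\int\frac{(\varphi_+-\varphi_-)^2}{\min\{\varphi_+,\varphi_-\}}\le\frac{2(e^{4\alpha^2}-1)}{|U_t|^2}\le\frac{16\alpha^2}{|U_t|^2}.$$
The indices in $U_t$ therefore contribute at most $8\alpha^2/p$ in total.

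*Case 3: any other $i$.* The divergence is zero.

The chain rule and (6) now give
$$\overline{\mathrm{KL}}\le\frac{8\alpha^2T}{p^2}+\frac{32\alpha^2}{p\delta}\,\overline{\mathrm{Reg}}.$$
If $\overline{\mathrm{Reg}}<\alpha T/8$, this is at most $\frac18+\frac{p^2}{128\delta\sqrt T}<\frac12$. Then (5) gives $\overline{\mathrm{Reg}}>\alpha T/8$, a contradiction. Hence $\overline{\mathrm{Reg}}\ge\alpha T/8=p\sqrt T/64$. $\square$

## B Proof of Proposition 1

If $R=\emptyset$, everyone is accepted without moving. Otherwise $R$ is open and convex, and $\overline R=\{g\le0\}$.

*Case 1: $g(x)<0$.* Since $x$ is interior to $R$, every point within $\delta$ of $x$ is at distance less than $\delta\le\delta'$ from $R$. The agent is rejected, and $x'=x$.

*Case 2: $g(x)>0$.* Let $\bar x$ be the projection of $x$ onto $\overline R$, so that $\rho=|x-\bar x|>0$. If $\rho\ge\delta'$, the agent is accepted without moving.

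Suppose $\rho<\delta'$. Every acceptable report $x''$ satisfies $|x''-\bar x|\ge\delta'$, and hence $|x''-x|\ge\delta'-\rho$. Equality forces $x''=\bar x+(\delta'/\rho)(x-\bar x)$. This point also projects onto $\bar x$, so it is acceptable. It is therefore the unique nearest acceptable report, and it is affordable exactly when $\delta'-\rho\le\delta$. This proves (a) and uniqueness. In all subcases, $x'=x+b(x-\bar x)$ for some $b\ge0$.

For (b), fix $j$. Modify $\bar x$ by replacing its component $Q_j\bar x$ with the projection of $Q_jx$ onto the centered ball of radius $|Q_j\bar x|$. By (3), this does not increase $g$. It also does not increase the distance to $x$. Since $\bar x$ is unique, the modification changes nothing, and so $Q_j\bar x=\tau_jQ_jx$ for some $\tau_j\in[0,1]$. Consequently,
$$Q_jx'=\big(1+b(1-\tau_j)\big)Q_jx$$
is a positive multiple of $Q_jx$. The other directions $f_{j,1},f_{j,2}$ do not depend on the argument. This proves (b).

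For (c), Slater's condition holds because $R\ne\emptyset$. Thus $g(\bar x)=0$, and $\bar x$ minimizes $\frac12|\cdot-x|^2+\lambda g$ for some $\lambda>0$. By (3), this problem separates over the ranges of the $Q_j$ and their common orthogonal complement. Solving each part gives the stated formula. $\square$

## C Proof of Proposition 2

Each $z_k$ satisfies $\mathbb Ez_k=3$, $\mathbb Ez_k^2=12$ and $\mathbb Ez_k^{-1}=\mathbb Ez_k^{-2}=1/2$. Hence $1-2/z_k$ has mean zero and variance one. It is the negative logarithmic derivative of the density, which vanishes at $0$ and at $\infty$. Integration by parts gives
$$\mathbb E[(1-2/z_k)F(z_k)]=\mathbb EF'(z_k)\tag{7}$$
for bounded Lipschitz $F$.

**Step 1: The second moment.** Define
$$M=\frac S\gamma\Big(\sum_k(1-2/z_k)^2\Big)^{1/2}.$$
The directions are orthogonal, so $\|\hat G\|_\Sigma\le|\tilde y|M$. Given the draws, $\tilde y$ has second moment at most $5$. Since $\mathbb ES^2=1+2\ln H$, we have
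$$\mathbb EM^2=24K^2(1+2\ln H)\le C\ell^3.$$

**Step 2: The mean.** Rejected agents are truthful. So, given the draws and the report, $\tilde y$ has mean $u-a_t\Delta$.

Suppose first that $x=0$, so that $\Delta=0$ and $g(x)=u=-r_0$. If $r_0=0$, then $\tilde y$ has conditional mean zero. If $r_0\ne0$, then Proposition 1(b) shows that the directions do not depend on $z$. In both cases $\mathbb E_t\hat G=0$, and we take $\kappa=0$.

Now let $x\ne0$. Almost surely, $\langle\xi,x\rangle\ne0$ and $g(x)\ne0$. By Proposition 1, $a_t=\mathbb 1\{g(x)>0\}$ and $q_k(x')=q_k(x)$. Condition on $(S,\xi)$, which fixes $\phi$ and all $q_k(x)$. Let $F$ be the distribution function of $\zeta\langle\xi,x\rangle$, which is uniform on $[-3|\langle\xi,x\rangle|,3|\langle\xi,x\rangle|]$. Averaging $a_t$ over $\zeta$ gives $F(u/S+\gamma\langle z,\phi\rangle)$. By (7),
$$\mathbb E_t\big[(1-2/z_k)\tilde y\mid S,\xi\big]=-\Delta\gamma\phi_k\,\mathbb E_t\big[F'(u/S+\gamma\langle z,\phi\rangle)\mid S,\xi\big].$$
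The last expectation does not depend on $k$. Summing with (2) gives $\mathbb E_t\hat G=\kappa\Delta x$, where
$$\kappa=\mathbb E_t\big[S\,F'(u/S+\gamma\langle z,\phi\rangle)\big]\ge0.$$

**Step 3: The weight.** Suppose $\chi=1$. The events
$$E_1=\{S\ge m/\sigma\},\qquad E_2=\{\sigma\le|\langle\xi,x\rangle|\le2\sigma\},\qquad E_3=\{\gamma|z|\le1\}$$
are independent. We have $\mathbb P(E_1)=\sigma^2/m^2$. Also, $\mathbb P(E_2)\ge1/4$ because $\langle\xi,x\rangle\sim N(0,\sigma^2)$, and $\mathbb P(E_3)\ge1/2$ because $\mathbb E\gamma^2|z|^2=1/2$.

On their intersection, $|u/S+\gamma\langle z,\phi\rangle|\le2\sigma$, so $F'\ge1/(12\sigma)$ at this point. Therefore
$$\kappa\ge\frac m\sigma\cdot\frac{\sigma^2}{m^2}\cdot\frac18\cdot\frac1{12\sigma}=\frac{c_0}m.$$

**Step 4: The curvature.** An accepted report lies outside $R$, and an agent in $R$ does not move. So $g(x')<0$ holds exactly when $g(x)<0$, and then $x'=x$. It follows that $h=0$ when $x=0$, and otherwise
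$$h=\frac m{\sigma^2}\,\mathbb 1\{S\ge m/\sigma,\ g(x)<0\}.$$
This gives $\mathbb E_th\le\chi/m$.

For the lower bound, let $\chi=1$. Given $E_1\cap E_2\cap E_3$, the event $\zeta\operatorname{sign}\langle\xi,x\rangle<-2$ has probability $1/6$. On it, $W<-\sigma$, so $g(x)<|u|-S\sigma\le0$. Hence $\mathbb E_th\ge1/(48m)$. $\square$

## D Proof of Theorem 2

Steps 1–3 hold for all admissible $H$ and $\eta$, and are reused in Appendix E.

**Step 1: The regret of one round.** Let $\mathrm{reg}_t\le|v_t|\le2$ be the regret of round $t$. We claim that
$$\mathbb E_t\,\mathrm{reg}_t\le\frac{32\sigma^2}m+\frac{2\chi\Delta^2}m+2\cdot\mathbb 1\{|\Delta|>H\sigma\}.\tag{8}$$
If $x=0$, then $g(x)=v_t$ and there is no regret. Otherwise there are three cases.

*Case 1: $|\Delta|\ge m$.* If $\chi=1$, use $|v_t|\le2|\Delta|\le2\Delta^2/m$. If $\chi=0$, then $|\Delta|\ge m>H\sigma$, and the last term of (8) applies.

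*Case 2: $|\Delta|<m=\sigma$.* Here $|v_t|\le2\sigma=2\sigma^2/m$.

*Case 3: $|\Delta|<m=|u|$.* Here $v_t$ has the sign of $u$, and $|v_t|\le2m$. The variable $W$ is independent of $S$, and $\mathbb E_tW^2\le3\sigma^2+\sigma^2/2\le4\sigma^2$. Since $\mathbb P(S\ge s)\le s^{-2}$ for all $s>0$,
$$\mathbb P_t(S|W|\ge m/2)\le16\sigma^2/m^2.$$
This event contributes at most $32\sigma^2/m$. Outside it, $g(x)$ has the sign of $v_t$ and $|g(x)|\ge m/2\ge|v_t|/4$. In particular, the decision is correct.

**Step 2: The exploration cost.** We show that
$$\mathbb E\sum_t\frac{\sigma_t^2}{m_t}\le\frac{Cn\ell}\eta+\frac{2T}{H^2}.\tag{9}$$
We use $m\le2$ and $\sqrt{nT}\le n/\eta$. A round with $\chi=0$ contributes at most $m/H^2\le2/H^2$.

If $n<d$, then $\sqrt T\le2n$. By (1) and $\Lambda_t\succeq nI$, we have $\sigma^2/m\le\sigma\le\sqrt{5/n}$. The sum is then at most $C\sqrt{nT}$.

Suppose $n=d$. By (1), $h|x|^2\le8T$, so $\Lambda_{T+1}\preceq(1+T^2)\Lambda_1$. Also $c_0\eta h\|x\|^2_{\Lambda_t^{-1}}\le c_0\eta m\le1$. Using $b\le2\ln(1+b)$ on $[0,1]$ and the matrix determinant lemma,
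$$c_0\eta\sum_th_t\|x_t\|^2_{\Lambda_t^{-1}}\le2\ln\frac{\det\Lambda_{T+1}}{\det\Lambda_1}\le2d\ln(1+T^2).$$
By (1) and Proposition 2,
$$\frac{\chi\sigma^2}m\le\frac{4\chi\|x\|^2_{\Lambda_t^{-1}}}m+\frac{\chi|x|^2}{Tm}\le192\,\mathbb E_t\big[h\|x\|^2_{\Lambda_t^{-1}}\big]+\frac2{\sqrt T}.$$
Summing proves (9).

**Step 3: The estimation cost.** Define
$$D_t=\|\mu_t-\theta^*\|^2_{\Lambda_t},\qquad D_t'=\|\mu_t-\theta^*-\eta\Lambda_{t+1}^{-1}\hat G\|^2_{\Lambda_{t+1}}.$$
Projection onto the unit ball gives $D_{t+1}\le D_t'$. Recall that $x'=x$ whenever $h\ne0$, and that $\Lambda_{t+1}^{-1}\preceq\Lambda_t^{-1}\preceq\Sigma$. Expanding the square,
$$D_t'\le D_t+c_0\eta h\Delta^2-2\eta\langle\hat G,\mu_t-\theta^*\rangle+\eta^2\|\hat G\|_\Sigma^2.$$
By Proposition 2,
$$\mathbb E_tD_t'\le D_t-c_0\eta\frac{\chi\Delta^2}m+C\eta^2\ell^3.\tag{10}$$
Since $D_1\le n$, telescoping gives
$$\mathbb E\sum_t\frac{\chi_t\Delta_t^2}{m_t}\le C\Big(\frac n\eta+\eta\ell^3T\Big).$$

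**Step 4: The total.** With $H=4\sqrt T$, (1) gives $|\Delta|\le2|x|\le H\sigma$, so the last term of (8) vanishes. Therefore
$$\mathbb E\,\mathrm{Reg}_T\le C\Big(\frac{n\ell}\eta+\eta\ell^3T\Big)\le C\ell^2\sqrt{nT}.\qquad\square$$

## E Proof of Theorem 3

Since $T\ge d^3$, we have $n=d$ and
$$H\ge d,\qquad\eta\ell^4H\le c,\qquad\operatorname{tr}\Sigma\le5.$$
Let $\omega=\mathbb 1\{g(x)>0,\ a_t=0\}$ indicate an unintended rejection. Let $\nu=\delta_t-\delta_{t+1}$ be the reduction in the margin, and put $\bar\nu=\mathbb E_t\nu$. Thus $\nu=\operatorname{dist}(x,R)$ if $\omega=1$, and $\nu=0$ otherwise. By Proposition 1(a) and induction, $\delta_t\ge\delta$ for all $t$. Hence $\sum_t\nu_t\le1$.

We will also use two consequences of (1):
$$\|\mu_t-\theta^*\|_{\Sigma^{-1}}\le\sqrt{D_t},\qquad|\Delta|\le\sigma\sqrt{D_t}.\tag{11}$$

**Step 1: The bias.** Steps 1, 3 and 4 of Appendix C are unchanged, and so is (9). In Step 2 of Appendix C, the case $x=0$ is unchanged. For $x\ne0$ we now have $a_t=\mathbb 1\{g(x)>0\}-\omega$, so the conditional mean of $\tilde y$ gains the term $\omega\Delta$. By (11), inequality (10) holds with $2\eta B$ added to its right side, where
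$$B=|\Delta|\sqrt{D_t}\;\mathbb E_t[\omega M].$$

**Step 2: Unintended rejections reduce the margin.** For $x\ne0$, we claim that
$$\mathbb E_t[\omega M]\le C\ell^2\Big(\sqrt{\bar\nu/\sigma}+\frac1T\Big).\tag{12}$$
The map $\phi$ is 1-Lipschitz. So $g$ is $SN$-Lipschitz, where $N=1+3|\xi|+\gamma|z|$. It follows that
$$\omega\,g(x)\le SN\nu.\tag{13}$$

Write $Z=\langle\xi,x\rangle/\sigma\sim N(0,1)$ and $P=\mathbb E_t[\omega\mid S,\xi,z]$. Given $(S,\xi,z)$, the variable $g(x)/S$ has density at most $1/(6\sigma|Z|)$. Its integral over a subset of $\{g(x)>0\}$ of probability $P$ is therefore at least $3\sigma|Z|P^2$. With (13), this gives
$$P^2\le\frac{N\,\mathbb E_t[\nu\mid S,\xi,z]}{3\sigma|Z|}.$$
Use this bound when $|Z|\ge1/T$, and $P\le1$ otherwise. Since $M$ is independent of $\xi$, the Cauchy–Schwarz inequality yields
$$\mathbb E_t[\omega M]\le\sqrt{\frac{\bar\nu}{3\sigma}}\;\Big(\mathbb E_t\Big[\frac{M^2N}{|Z|}\mathbb 1\{|Z|\ge1/T\}\Big]\Big)^{1/2}+\frac{\mathbb EM}T.$$

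It remains to bound the inner expectation, for which we use three facts.

- We have $\mathbb E\big[|Z|^{-1}\mathbb 1\{|Z|\ge1/T\}\big]\le C\ell$.
- We can write $\xi=Z\Sigma x/\sigma+\xi_\perp$, where $\xi_\perp$ is independent of $Z$ and $\mathbb E|\xi_\perp|^2\le5$. Thus $|\xi|\le|Z|+|\xi_\perp|$.
- We have $\mathbb E[(1-2/z_k)^2z_k]=1$ and $|z|\le z_k+(\sum_{i\ne k}z_i^2)^{1/2}$. Hence $\mathbb E[(1-2/z_k)^2\gamma|z|]\le2$, and so $\mathbb E[M^2\gamma|z|]\le2\,\mathbb EM^2$.

The inner expectation is thus at most $C\ell\,\mathbb EM^2\le C\ell^4$, which proves (12).

**Step 3: Absorbing the bias.** If $x=0$, then $B=0$. Otherwise we combine (11) and (12).

*Case 1: $\chi=1$.* Then $1/\sigma\le H/m$. By the AM–GM inequality,
$$2\eta B\le\frac{c_0\eta}2\frac{\Delta^2}m+C\eta\ell^4HD_t\bar\nu+\frac{C\eta\ell^2D_t}T.$$

*Case 2: $\chi=0$.* Then $\sigma<2/H\le2/d$, and
$$2\eta B\le C\eta\ell^2D_t\Big(\sqrt{\bar\nu/d}+\frac1T\Big)\le Cc\,D_t\Big(\sqrt{\bar\nu/T}+\frac1T\Big).$$

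The constants $C$ so far do not depend on $c$. For small enough $c$, both cases give
$$\mathbb E_tD_t'\le\Big(1+\frac{\bar\nu}4+\frac1T\Big)D_t-\frac{c_0\eta}2\frac{\chi\Delta^2}m+C\eta^2\ell^3.\tag{14}$$

Let $\Phi_t=(1+\delta_t)D_t$. The inequality $\|a-b\|^2\ge\frac12\|a\|^2-\|b\|^2$ gives $D_t'\ge D_t/2-\eta^2\|\hat G\|_\Sigma^2$. Since $0\le\nu\le1$,
$$\Phi_{t+1}\le(1+\delta_t-\nu)D_t'\le(1+\delta_t)D_t'-\frac{\nu D_t}2+\eta^2\|\hat G\|_\Sigma^2.$$
Take expectations and apply (14). Because $1+\delta_t\le2$, the terms in $\bar\nu$ have a nonpositive sum, and we obtain
$$\mathbb E_t\Phi_{t+1}\le\Big(1+\frac1T\Big)\Phi_t-\frac{c_0\eta}2\frac{\chi\Delta^2}m+C\eta^2\ell^3.$$
We have $\Phi_1\le2d$ and $\eta^2\ell^3T\le d$. Iterating gives $\mathbb E\Phi_t\le Cd$ for all $t\le T+1$. Summing the same inequality over $t$ then gives
$$\mathbb ED_t\le Cd,\qquad\mathbb E\sum_t\frac{\chi_t\Delta_t^2}{m_t}\le\frac{Cd}\eta.\tag{15}$$

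**Step 4: The total.** Cases 1 and 2 in the proof of (8) hold for any decision. In Case 3 outside the event $\{S|W|\ge m/2\}$, and when $x=0$, the only new error is an unintended rejection. It costs at most $4g(x)$. So (8) holds with $4\,\mathbb E_t[\omega g(x)]$ added.

Since $\operatorname{tr}\Sigma\le5$ and $\gamma^2K=1/24$, we have $\mathbb EN_t^4\le C$. By (13) and $\sum_t\nu_t\le1$,
$$\mathbb E\sum_t\omega_tg_t(x_t)\le H\,\mathbb E\max_tN_t\le CHT^{1/4}\le C\sqrt{dT}.$$
By (11), (15) and Markov's inequality,
$$\sum_t\mathbb P(|\Delta_t|>H\sigma_t)\le\sum_t\mathbb P(D_t>H^2)\le\frac{CdT}{H^2}=C\sqrt{dT}.$$
Combining these two bounds with (8), (9) and (15),
$$\mathbb E\,\mathrm{Reg}_T\le\frac{Cd\ell}\eta+C\sqrt{dT}\le C\ell^5\sqrt{dT}.\qquad\square$$
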